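# Isoperimetry Is Not Enough: An Exponential Lower Bound for Sampling a Mixture of Two Translates

Claude

*Autonomous unpublished manuscript*

## Abstract

Two positive results reach beyond log-concave sampling. A smooth density satisfying a log-Sobolev inequality can be sampled in polynomial time by Langevin Monte Carlo. A mixture of translates of one strongly log-concave density can be sampled in polynomial time by simulated tempering, as Ge, Lee and Risteski showed. Their analysis goes through functional inequalities for the components, which suggests a common generalization to translates of a log-Sobolev density.

We show that no algorithm achieves this generalization. Sampling an equal mixture of **two** translates of one density on $\mathbb R^d$ can require $d^{d-1}$ queries to the log-density and its gradient, although the smoothness, the log-Sobolev constant and the shift are all polynomial in $d$. With polylogarithmic parameters the cost is still superpolynomial. Both the mixture and the oracle are exact.

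The construction uses each copy of the shape to conceal the other. Mass reaches the mode along exponentially many random routes. The first copy overwrites one junction on every route of the second, so that every route an algorithm can follow ends at the first mode.

## 1 Introduction

The main obstacle to sampling from an unnormalized density is multimodality. For a single mode, convexity can usually be replaced by isoperimetry: if $f$ is smooth and $e^{-f}$ satisfies a log-Sobolev inequality, then Langevin Monte Carlo runs in polynomial time [VW19].

For several modes, the basic positive result is due to Ge, Lee and Risteski [GLR18]. They sample in polynomial time from a mixture whose components are strongly log-concave and are translates of one another. They also show that a robust guarantee becomes impossible if the common shape is dropped.

This leaves the other hypothesis, log-concavity. It looks dispensable, because the decomposition theorem of [GLR18] is stated in terms of Poincaré inequalities and overlaps. Their result has even been summarized as covering translates of log-Sobolev distributions [LS25, Section 1.1]. We prove that no polynomial guarantee holds in that generality.

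### 1.1 Problem statement

**Problem 1.1.** For an unknown base function $f_0:\mathbb R^d\to\mathbb R$ and unknown centers $\mu_1,\mu_2$, let

$$f(x)=-\ln\left(\tfrac12e^{-f_0(x-\mu_1)}+\tfrac12e^{-f_0(x-\mu_2)}\right).\tag{1.1}$$

A query at $x$ returns $f(x)$ and $\nabla f(x)$ exactly. The goal is to sample from the density proportional to $e^{-f}$.

This is the problem of [GLR18] with two components and equal weights. As there, $e^{-f_0}$ need not be normalized. We count only queries, so algorithms may be adaptive, randomized and computationally unbounded.

### 1.2 Our results

Let $K$ bound the Hessian of $f_0$, let $C_{LS}$ be a log-Sobolev constant for $e^{-f_0}$, and let $D$ bound $\|\mu_1\|$ and $\|\mu_2\|$.

**Theorem 1.2 (Main).** *For large $d$, solving Problem 1.1 to total variation error below $0.49$ requires at least $d^{d-1}$ queries, even when $K,C_{LS},D\le d^{O(1)}$.*

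He and Zhang [HZ25] sample any density with polynomial smoothness and second moment using $d^{O(d)}$ queries. So up to the constant in the exponent, two translates of a log-Sobolev density are as hard as an arbitrary smooth density. The problem is polynomial if either one translate is removed or the shape is made strongly log-concave.

Much smaller parameters already rule out polynomial time.

**Theorem 1.3 (Small parameters).** *For large $d$, the same task requires at least $d^{2\ln\ln d}$ queries, even when $K,C_{LS},D\le(\ln d)^{O(1)}$.*

## 2 Overview of construction

### 2.1 Why a translate is hard to hide

Write $p_0$ for the first component, $\mu$ for the shift and $Tp_0=p_0(\cdot-\mu)$ for the second component. The usual way to hide a component is to bury its tails under those of a wider one. That is unavailable here, because $p_0$ and $Tp_0$ have the same integral along every line parallel to $\mu$.

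Isoperimetry makes matters worse. It forces $Tp_0$ to contain routes from its tails to its mode, and an algorithm can try to follow them.

#### 2.1.1 Prior work on mixtures

Zhou [Zho25] improved the dependence on accuracy in [GLR18], again for strongly log-concave translates. Mixtures of general Poincaré or log-Sobolev components can be sampled if one starts from a few samples of the target [KLV24, HMRW24]. Warm starts to the modes are studied in [LS25]. Our result shows that some such advice is needed even for two components of identical shape.

### 2.2 Overwriting signposts

Our $p_0$ has a wide, low *ground* and a narrow, tall *main bump* at the origin. They are joined by exponentially many *roads*. A road has three parts of increasing height:

1. An *entrance* collects mass from the ground.
2. A *signpost* moves that mass to a secret point.
3. A thin *needle* carries it from there to the main bump.

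Each signpost has an integer *priority*, which sets its height.

Wherever $Tp_0$ has the signpost of a road, we add a term to $p_0$ that cancels it and substitutes a signpost of priority one higher. This term is nonnegative because the substitute is taller. The substitute points to a new needle, which belongs to $p_0$ and leads to the origin. Each component keeps a complete road system, but in the sum every entrance leads to the origin. The translates of the added terms are tiny in extent and lie on no route from an entrance, so they need no concealment.

We must also keep $\mu$ from being estimated statistically. For example, if diverted roads could be recognized, their mean position would give $\mu$ away. We prevent this by drawing positions and priorities from a law whose sum with its own translate is almost exactly a fixed Gaussian.

#### 2.2.1 Prior work on lower bounds

The closest result is [GLR18, Appendix F], a $2^{\Omega(d)}$ bound for a perturbed mixture of two Gaussians with different variances. The bound of [HZ25] plants one bump in a base density and has no translation structure. The bounds of [WSH09] apply only to tempering algorithms.

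We borrow three ideas. The argument that no two queries differ by the hidden shift comes from the classical lower bound for Simon's problem [Sim97]. Random labels that restrict an algorithm to local exploration are used in [CCD+03]. Our Poincaré proof splits the Dirichlet form over a sum of densities, as in [GLR18].

## 3 Overview of the proof techniques

**Step 1.** Write a wide Gaussian as a positive function plus its translate, with exponentially small relative error (Lemma 5.1). An exact oracle could detect even this error, so we mask it with noise when building the ground (Lemma 5.2).

**Step 2.** Add the roads. The mixture then splits into a visible part and a hidden part, as in (6.3).

**Step 3.** Show that every piece other than the main bump has half of its mass underneath much taller pieces. This gives a Poincaré inequality (Lemma 7.1), which we upgrade to a log-Sobolev inequality (Lemma 7.2).

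**Step 4.** Simulate the oracle from local data whose law barely depends on the shift, and show that the simulation is almost always exact (Section 8).

## 4 Theorem statements

**Assumptions 4.1.** The function $f$ has the form (1.1), and:

1. $f_0\in C^\infty$ attains its minimum at $0$, and $-KI\preceq\nabla^2f_0\preceq KI$ everywhere.
2. The distribution proportional to $e^{-f_0}$ satisfies a log-Sobolev inequality with constant $C_{LS}$.
3. $\|\mu_1\|,\|\mu_2\|\le D$.

**Theorem 4.2 (Main theorem).** *There are absolute constants $C,n_0$ such that the following holds for all integers $P\ge n\ge n_0$ and $d\ge2n$. For every algorithm making fewer than $P^{2n}$ queries, there is an $f$ on $\mathbb R^d$ satisfying Assumptions 4.1 with $K=C_{LS}=D=P^C$ on which the output has total variation distance at least $0.49$ from the target.*

*Moreover, the components can be taken within total variation distance $e^{-P}$ of spherical Gaussians with a known common variance.*

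Theorem 1.2 is the case $n=\lfloor d/2\rfloor$, $P=d$. Theorem 1.3 is the case $n=P=\lceil\ln d\rceil$.

**Conventions.** Until Section 9 we take $d=2n$ and write $x=(y,z)\in\mathbb R^n\times\mathbb R^n$. Implied constants are absolute, and $\asymp$ means equality up to constant factors. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $P\ge n$. We often use $P^{O(n)}=e^{o(P^2)}$. The parameters are

$$Q=P^{2n},\quad \sigma=P^{10},\quad R=P^{11},\quad \rho=10\sqrt n,\quad h=P^{110},$$

$$r_1=P^{-15},\quad r_2=P^{-27},\quad r_3=P^{-42},\quad \eta=e^{-P^2},\quad\delta=e^{-P^4/2}.$$

The shift is $\mu=(u,0)$, where $u$ is uniform on $\{1,\dots,P^7\}^n$. Thus $\|u\|\le P^{7.5}$. The operator $T$ translates a function of $x$ by $\mu$, and a function of $y$ by $u$. Points of $\mathbb Z^n$ are called *sites*.

Let $F$ be the distribution function of the log-concave density proportional to $e^{-1/(t(1-t))}$ on $(0,1)$. It is smooth, nondecreasing and log-concave. We use it to define two functions.

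- $B(y)=\prod_i(F(y_i+1)-F(y_i))$ is nonnegative and supported on $[-1,1]^n$. It satisfies $\sum_{v\in\mathbb Z^n}B(y-v)=1$ and $\sum_v|\partial^\alpha B(y-v)|=O(1)$ for $|\alpha|\le2$.
- $\psi(t)=e^tF(t)$ satisfies

$$\psi(t+1)\ge2\psi(t),\qquad|\psi'|,|\psi''|\le\psi+O(1).\tag{4.1}$$

## 5 The ground

The following lemma is proved in Appendix B.

**Lemma 5.1 (Halving a Gaussian).** *Let $g(x)=c\exp(-\|x-x_0\|^2/2\tau^2)$ with $c>0$, and let $\mathbf e\ne0$ satisfy $s:=\tau/\|\mathbf e\|\ge2$. There is a function $g^\flat$ such that, for all $x$,*

$$\frac16\le\frac{g^\flat(x)}{\min\{g(x),g(x+\mathbf e)\}}\le3,\qquad |g^\flat(x)+g^\flat(x-\mathbf e)-g(x)|\le e^{-s^2/2}g(x).$$

We call $g^\flat$ the *half* of $g$ along $\mathbf e$. Every application below has $s\ge P^2$, so the relative error is at most $\delta$.

Let $\gamma(y)=e^{-\|y\|^2/2\sigma^2}$ and $Z=\sum_{k\in\mathbb Z^n}\gamma(k)$. Define

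$$\gamma_*(y)=\frac{\gamma(y)\gamma(y+u)}{\gamma(y)+\gamma(y+u)}=\gamma(y)e^{-\omega(y)},\qquad\omega(y)=\ln\left(1+e^{(\langle y,u\rangle+\|u\|^2/2)/\sigma^2}\right).$$

Then $\gamma_*(y)\asymp\min\{\gamma(y),\gamma(y+u)\}$. The function $\omega$ is convex, with $\|\nabla\omega\|\le\|u\|/\sigma^2$ and $\|\nabla^2\omega\|\le\|u\|^2/\sigma^4$.

For $v,w\in\mathbb Z^n$, put

$$A(v,w)=\gamma(v)\gamma(v-w)/Z,\qquad V(v,w)=\eta^2\gamma(v)^2\gamma(v-w)/Z.$$

For fixed $w$ these are Gaussian functions of $v$, with $\tau^2=\sigma^2/2$ and $\sigma^2/3$ respectively. Let $A^\flat,V^\flat$ be their halves in $v$ along $u$.

For each site $v$, take a row $(\xi_{v,w})_w$ of independent standard Gaussians. Call the row *tame* if

$$\sum_w\sqrt{V^\flat(v,w)}\,|\xi_{v,w}|\,e^{2\|v-w\|_1/\sigma^2}\le\eta^{1/2}\gamma_*(v).\tag{5.1}$$

Draw the rows independently, each conditioned to be tame. Set

$$c_{v,w}=A^\flat(v,w)+\sqrt{V^\flat(v,w)}\,\xi_{v,w},\qquad q(y)=\sum_{v,w}c_{v,w}\,B(y-v)\,e^{-\langle w,y-v\rangle/\sigma^2}.$$

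Translation by $u$ only reindexes the coefficients, so

$$(q+Tq)(y)=\sum_{v,w}(c_{v,w}+c_{v-u,w})\,B(y-v)\,e^{-\langle w,y-v\rangle/\sigma^2}.\tag{5.2}$$

**Lemma 5.2.** *An unconditioned row fails to be tame with probability at most $\eta^{1/2}P^{O(n)}$. If all rows are tame, then $q\in C^\infty$, $q/\gamma_*\asymp1$, and the first and second partial derivatives of $q/\gamma_*$ are $O(1)$.*

*Proof.* Write $k=v-w$. Lemma 5.1 gives

$$\frac{\min\{\gamma(k),\gamma(k+u)\}}{6Z}\le\frac{A^\flat(v,w)}{\gamma_*(v)}\le\frac{6(\gamma(k)+\gamma(k+u))}{Z}\tag{5.3}$$

and $V^\flat(v,w)\le12\eta^2\gamma_*(v)^2(\gamma(k)+\gamma(k+u))$. By the last bound, the left side of (5.1) has expectation at most $\eta P^{O(n)}\gamma_*(v)$. Markov's inequality proves the first claim.

Now assume all rows are tame. For $\zeta\in\mathbb C^n$ with $\|\operatorname{Re}\zeta\|_\infty\le2$, let

$$J_v(\zeta)=\gamma_*(v)^{-1}\sum_kc_{v,v-k}\,e^{\langle k,\zeta\rangle/\sigma^2}.$$

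By (5.1), the terms containing $\xi$ contribute at most $\eta^{1/2}$ in absolute value. We bound the remaining terms for real $\zeta$, using (5.3).

For the upper bound, note that $\sum_{k\in\mathbb Z}e^{-(k-t)^2/2\sigma^2}$ is within $1$ of $\sigma\sqrt{2\pi}$ for every real $t$. Since $\sigma\ge n$,

$$\sum_k\gamma(k)e^{\langle k,\zeta\rangle/\sigma^2}=e^{\|\zeta\|^2/2\sigma^2}\sum_k\gamma(k-\zeta)=O(Z).$$

Replacing $\gamma(k)$ by $\gamma(k+u)$ multiplies this sum by $e^{-\langle u,\zeta\rangle/\sigma^2}\asymp1$.

For the lower bound, the weights $\min\{\gamma(k),\gamma(k+u)\}$ sum to at least $Z/3$, as one sees by keeping only those $k$ with $\langle k,u\rangle\le0$. They are symmetric about $-u/2$. By Jensen's inequality, their sum against $e^{\langle k,\zeta\rangle/\sigma^2}$ is at least $e^{-\langle u,\zeta\rangle/2\sigma^2}Z/3$.

So $J_v$ is holomorphic and $O(1)$ on $\|\operatorname{Re}\zeta\|_\infty<2$, and $J_v\asymp1$ on $[-1,1]^n$. By Cauchy's estimates, its first and second partial derivatives are $O(1)$ on this cube. Finally,

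$$\frac{q(y)}{\gamma_*(y)}=\sum_vB(y-v)\,e^{\|y-v\|^2/2\sigma^2+\omega(y)-\omega(v)}\,J_v(y-v).$$

On the support of $B(y-v)$, the exponent and its first two derivatives are $O(1)$. The properties of $B$ finish the proof. ∎

The *ground* $G$ and its log-concave comparison function $\tilde G$ are

$$G(y,z)=e^hq(y)e^{-\|z\|^2/2},\qquad\tilde G(y,z)=e^h\gamma_*(y)e^{-\|z\|^2/2}.$$

## 6 Roads and the base function

### 6.1 Bumps

Write $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$. A *bump* with level $H$, offset $c$, center $x_0$ and shape $\Sigma$ is the function

$$x\mapsto\psi\big(H(c-\|x-x_0\|_\Sigma^2)\big).$$

It is smooth and supported on $\{\|x-x_0\|_\Sigma^2\le c\}$. We use four kinds. In the table, $v\in\mathbb Z^n$, $j\in\mathbb Z$, $a,b,\ell\in\mathbb R^n$ and $\bar v=(v,0)$.

| Bump | Level | Offset | Center | Shape |
|---|---|---|---|---|
| Entrance $E_{v,a}$ | $10h$ | $1$ | $(v,a)$ | $\rho^2I$ |
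| Signpost $S_{v,j,a,b}$ | $10^2h$ | $1+j/(2R)$ | $(v,a+b)$ | $r_1^2I$ |
| Needle $N_{v,\ell}$ | $10^3h$ | $1$ | $(0,\ell)$ | $r_3^2I+16\bar v\bar v^\top$ |
| Main bump $M$ | $10^4h$ | $1$ | $0$ | $\rho^2I$ |

On the support of $N_{v,\ell}$ we have

$$\|z-\ell\|\le r_3,\qquad\operatorname{dist}(y,\mathbb Rv)\le r_3.\tag{6.1}$$

**Lemma 6.1 (Overwriting).** *If $|j|\le R$ and $\|b\|,\|b'\|\le r_2$, then $S_{v,j+1,a,b'}\ge2S_{v,j,a,b}$ everywhere.*

*Proof.* Suppose $S_{v,j,a,b}(x)>0$. Then $x$ is within $2r_1$ of its center. Moving the center by at most $2r_2$ increases the squared distance by at most $9r_1r_2$. So the argument of $\psi$ increases by at least $100h\,(1/(2R)-9r_2/r_1)\ge1$. Apply (4.1). ∎

### 6.2 Roads

Let $\Lambda(v,j)=P^n\exp(-(\|v\|^2+j^2)/2\sigma^2)$, and let $\lambda$ be its half along $(u,1)$. Draw a Poisson process on $\mathbb Z^n\times\mathbb Z$ with intensity $\lambda$, independently of the rows $\xi$.

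Give each point three independent *labels*. The label $a$ is uniform in the unit ball of $\mathbb R^n$, and $b,b'$ are uniform in the ball of radius $r_2$. The tuple $(v,j,a,b,b')$ is a *road* at the site $v$.

**Lemma 6.2.** *With probability $1-o(1)$ the roads are **good**, meaning that:*

1. *There are at most $P^{12n}$ roads.*
2. *Every road has $\|(v,j)\|\le R/2$.*
3. *Every site with $\|v\|\le4\sigma\sqrt n$ has a road.*

*Proof.* The expected number of roads is at most $3\sum\Lambda\le3P^n(3\sigma)^{n+1}=o(P^{12n})$. The expected number violating item 2 is at most $3P^n(4\sigma)^{n+1}e^{-R^2/16\sigma^2}=o(1)$. Each of the $P^{O(n)}$ sites in item 3 has $\lambda(v,0)\ge P^ne^{-13n}/6\ge P^2$, so it is empty with probability at most $e^{-P^2}$. ∎

The first component is the unnormalized density

$$p_0=G+M+\sum_{\text{roads}}\Big[E_{v,a}+S_{v,j,a,b}+N_{v,a+b}+\big(S_{v+u,j+1,a,b'}-S_{v+u,j,a,b}\big)+N_{v+u,a+b'}\Big].\tag{6.2}$$

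The target is $p=p_0+Tp_0$.

To each road we associate two *records*: $(v,j,a,b)$ at the site $v$, and $(v+u,j+1,a,b')$ at the site $v+u$. We have $TE_{v,a}=E_{v+u,a}$ and $TS_{v,j,a,b}=S_{v+u,j,a,b}$. The latter cancels the negative term in (6.2), so

$$p=(G+TG)+M+\sum_{\text{records }(v,j,a,b)}\big[E_{v,a}+S_{v,j,a,b}+N_{v,a+b}\big]+p_{\rm hid},\tag{6.3}$$

where the hidden part is

$$p_{\rm hid}=TM+\sum_{\text{records }(v,j,a,b)}TN_{v,a+b}+\sum_{\text{roads}}\big(S_{v+2u,j+1,a,b'}-S_{v+2u,j,a,b}\big).$$

The two records of a road enter (6.3) in exactly the same way.

## 7 Smoothness and isoperimetry

Throughout this section the roads are good, so all offsets lie in $[1/2,3/2]$. Let $\tilde p$ be obtained from (6.2) by replacing $G$ with $\tilde G$ and deleting the subtracted signposts. Lemmas 5.2 and 6.1 give

$$p_0-M\asymp\tilde p-M,\qquad p_0\asymp\tilde p.\tag{7.1}$$

The function $\tilde p$ is a sum of at most $6P^{12n}$ nonnegative *pieces*. We assign level $h$ to the piece $\tilde G$.

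**Lemma 7.1.** *After normalization, $p_0$ satisfies a Poincaré inequality with constant $O(\sigma^2)$. It gives mass $1-o(1)$ to $\{\|x\|\le\rho\}$, and it is within total variation distance $e^{-P}$ of $N(0,\sigma_0^2I)$, where $\sigma_0^2=\rho^2/(2\cdot10^4h)$.*

*Proof.* Every shape satisfies $\Sigma\preceq P^{24}I$. A bump is $e^{-H\|x-x_0\|_\Sigma^2}$ times a log-concave function, because $F$ is log-concave and nondecreasing. Also $\omega$ is convex. By Fact A.1, every piece therefore satisfies a Poincaré inequality with constant $\sigma^2$.

We give each piece a *core* containing at least half of its mass.

- For a bump, the core is $\{H\|x-x_0\|_\Sigma^2\le2n\}$. By Markov's inequality it carries half of the Gaussian factor, and on it the factor $F$ takes its maximum value $1$. The core lies within distance $P^{12}\sqrt{2n/h}\le r_3/4$ of the center.
- For $\tilde G$, the core is $\{\|y\|\le3\sigma\sqrt n,\ \|z\|\le2\sqrt n\}$. We have $\gamma_*\le\gamma$ and $\int\gamma_*\ge(\frac12-o(1))\int\gamma$. So by Markov's inequality each of the two conditions fails with probability at most $1/4$.

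Let $x$ lie in the core of a piece $\nu\ne M$ of level $H$. We claim that some piece of level $10H$, with center $x_0'$ and shape $\Sigma'$, satisfies $\|x-x_0'\|_{\Sigma'}\le1/2$.

- If $\nu=\tilde G$, take an entrance at the site nearest to $y$, which exists by goodness. Its center is within $\sqrt n/2+2\sqrt n+1\le\rho/2$ of $x$.
- If $\nu=E_{v,a}$, take the signpost $S_{v,j,a,b}$ of the same road, and use $r_2+r_3/4\le r_1/2$.
- If $\nu$ is a signpost with center $(v,\ell)$, take $N_{v,\ell}$. Use $\|\bar v\|_{\Sigma'}\le1/4$ and $\|\cdot\|_{\Sigma'}\le\|\cdot\|/r_3$.
- If $\nu$ is a needle, take $M$.

At $x$, this next piece is at least $e^{10H/4}$, while $\nu(x)\le e^{3H/2}$. Hence

$$\nu\le e^{-h}\tilde p\quad\text{on the core of }\nu.\tag{7.2}$$

Let $g$ be a test function, and let $\bar g$ be its mean under $\nu$. Since the core has half the mass,

$$\int\bar g^2\nu\le2\int_{\rm core}\bar g^2\nu\le4\int_{\rm core}g^2\nu+4\int(g-\bar g)^2\nu.$$

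Add $\int(g-\bar g)^2\nu$ to both sides, and apply (7.2) and the Poincaré inequality for $\nu$. This gives

$$\int g^2\nu\le4e^{-h}\int g^2\tilde p+5\sigma^2\int\|\nabla g\|^2\nu.$$

Subtract a constant from $g$ so that $\int gM=0$. Then $\int g^2M\le\sigma^2\int\|\nabla g\|^2M$. Summing over all pieces and using $24P^{12n}e^{-h}\le1/2$, we get

$$\int g^2\tilde p\le10\sigma^2\int\|\nabla g\|^2\tilde p.$$

The Poincaré inequality for $p_0$ follows from (7.1) and Fact A.2.

By (7.2), every piece other than $M$ has mass at most $2e^{-h}\int\tilde p$. With (7.1), this shows that $M$ carries all but an $e^{-h/2}$ fraction of $p_0$. Finally, $M$ agrees with a multiple of the $N(0,\sigma_0^2I)$ density except where $H\|x\|^2/\rho^2>H-1$, with $H=10^4h$, and there it is smaller. That set has Gaussian probability at most $2^ne^{-(H-1)/2}$. ∎

**Lemma 7.2.** *The Hessian of $\ln p_0$ is bounded by $P^{O(1)}$ everywhere. After normalization, $p_0$ satisfies a log-Sobolev inequality with constant $P^{O(1)}$.*

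*Proof.* The function $p_0-G$ is a signed sum of at most $7P^{12n}$ bumps, whose unsigned sum is $O(p_0)$. All of them are supported in $\{\|y\|\le5R,\ \|z\|\le2\rho\}$. On this set, the first two derivatives of $\ln\tilde G$ are bounded by $P^{O(1)}$, and

$$\tilde G\ge e^{h-O(P^2)}\ge7P^{12n}.$$

By (4.1), the first two derivatives of a bump $\varphi$ are at most $P^{O(1)}(\varphi+1)$. Summing, those of $p_0-G$ are at most $P^{O(1)}p_0$.

Put $W=p_0/\tilde G$. The last bound and Lemma 5.2 show that the first two derivatives of $W$ are at most $P^{O(1)}W$ everywhere. Also $\Omega(1)\le W\le\exp(P^{O(1)})$. So $\ln W$ and its first two derivatives are bounded by $P^{O(1)}$. Since $\|\nabla^2\ln\tilde G\|=O(1)$, the Hessian bound follows.

Let $\pi_0$ and $\pi$ be the normalizations of $p_0$ and $\tilde G$, and write $d\pi_0/d\pi=e^\chi$. We have just shown that $\|\chi\|_\infty,\|\nabla\chi\|_\infty\le P^{O(1)}$. Apply Fact A.1 to $\pi$ and the function $ge^{\chi/2}$:

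$$\begin{aligned}\operatorname{Ent}_{\pi_0}(g^2)&=\operatorname{Ent}_\pi(g^2e^\chi)-\mathbb E_{\pi_0}[g^2\chi]\\&\le4\sigma^2\,\mathbb E_{\pi_0}\|\nabla g\|^2+\big(\sigma^2\|\nabla\chi\|_\infty^2+\|\chi\|_\infty\big)\,\mathbb E_{\pi_0}g^2.\end{aligned}$$

Use this with $g-\mathbb E_{\pi_0}g$ in place of $g$. Fact A.3 and Lemma 7.1 then give $\operatorname{Ent}_{\pi_0}(g^2)\le P^{O(1)}\,\mathbb E_{\pi_0}\|\nabla g\|^2$. ∎

## 8 Hiding the shift

Fix a deterministic algorithm with queries $x_t=(y_t,z_t)$ for $1\le t\le Q$, where the last query is its output. We may suppose that the oracle returns $p$ and $\nabla p$, since these determine $f=-\ln p$ and $\nabla f$. On impossible answers the algorithm continues in an arbitrary fixed way. In this section we do not condition on the roads being good.

### 8.1 A simulated oracle

At query $t$, *open* every site within distance $\rho$ of $y_t$, and reveal the unordered collection of records there. Open sites stay open. Each query opens at most $(2\rho+1)^n\le P^n$ sites.

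Answer with the value and gradient at $x_t$ of

$$\hat p_t=(G+TG)+M+\sum_{\text{records at open sites}}\big[E_{v,a}+S_{v,j,a,b}+N_{v,a+b}\big].$$

The *view* consists of the queries, the revealed records, and the value and gradient of $q+Tq$ at each $y_t$. The answers are computed from the view by a rule that does not involve $u$.

We define two bad events for this simulation.

**Guess.** For some $t$, and some $v$ that is either $0$ or is opened during the run, one of the following holds:

$$\|y_t-v-u\|\le\rho,\qquad\|y_t-v-2u\|\le\rho,\qquad\operatorname{dist}(y_t-u,\mathbb Rv)\le\rho.$$

**Hit.** For some $t$ and some road $(v,j,a,b,b')$, one of the following holds once the sites of query $t$ have been opened:

- (i) Neither $v$ nor $v+u$ is open, and $\|z_t-a\|\le3r_1$.
- (ii) The site $v$ is not open, and $\|z_t-a-b\|\le r_3$.
- (iii) The site $v+u$ is not open, and $\|z_t-a-b'\|\le r_3$.

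**Lemma 8.1.** *If the roads are good and neither bad event occurs, then the simulated run equals the run against the true oracle. Its output lies at distance more than $\rho$ from $\mu$.*

*Proof.* By induction on $t$, it suffices to show that $x_t$ lies outside the support of every term of $p-\hat p_t$. We read these terms from (6.3).

- The support of $TM$ is excluded by Guess with $v=0$. This also proves the statement about the output.
- The entrance and signpost of a record at an unopened site $v$ are supported in $\{\|y-v\|\le\rho\}$. A query there would have opened $v$.
- The needle of a record at an unopened site, and its translate, are excluded by (6.1) and cases (ii) and (iii) of Hit.
- The translated needle of a record at an open site is excluded by (6.1) and the third condition in Guess.
- The two signposts of a road at $v+2u$ are supported in $\{\|y-v-2u\|\le2r_1,\ \|z-a\|\le3r_1\}$. If $v$ or $v+u$ is open, Guess excludes this set. Otherwise case (i) of Hit excludes it. ∎

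### 8.2 Bounding the bad events

**Lemma 8.2.** *The probability that the roads are good and Hit occurs is $o(1)$.*

*Proof.* Condition on $u$ and the Poisson points, and suppose there are at most $P^{12n}$ points. Fix a road and one of its three labels, and condition on all the other randomness.

The label $a$ appears only in the records at $v$ and $v+u$. The label $b$ appears only at $v$, and $b'$ only at $v+u$. Until a site carrying the chosen label is opened, the simulated run does not depend on that label.

So for each $t$, comparing volumes shows that case (i) has probability at most $(3r_1)^n$, and that cases (ii) and (iii) each have probability at most $(r_3/r_2)^n$. A union bound gives $3QP^{12n}(3P^{-15})^n=o(1)$. ∎

**Lemma 8.3.** *Guess has probability $o(1)$.*

*Proof.* Let the *packet* of a site $v$ consist of the roads at $v$ and the row $(c_{v,w})_w$. Given $u$, the packets are independent.

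Let the *data* of $v$ consist of the records at $v$ and the sums $(c_{v,w}+c_{v-u,w})_w$. These are determined by the packets of $v$ and $v-u$. By (5.2) and the support of $B$, the view depends only on the data of open sites.

We compare the simulation with two other experiments. In both, $u$ is still uniform.

- In the **split** experiment there are two independent families of packets. The data of $v$ use the packet of $v$ from the first family and the packet of $v-u$ from the second.
- In the **ideal** experiment the records form a Poisson process of intensity $\Lambda$, with independent uniform labels $a,b$. The coefficient sums are independent $N(A(v,w),V(v,w))$ variables. None of this depends on $u$.

*Original versus split.* Draw each packet when it is first needed. A packet is used twice only when two open sites differ by $u$. So the experiments can be coupled to agree up to the first query that creates such a pair. That query triggers Guess in both, because $v+u$ is open only if some $y_t$ is within $\rho$ of it. Hence Guess has the same probability in the two experiments.

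*Split versus ideal.* Fix $u$. We pass from one experiment to the other in three steps, each changing the law of the view by $o(1)$ in total variation, uniformly in $u$.

First, drop the conditioning on tameness. At most $2QP^n$ packets are drawn, so by Lemma 5.2 this costs $\eta^{1/2}P^{O(n)}=o(1)$.

Second, the records of the split experiment form a Poisson process with independent uniform labels and intensity $\lambda(v,j)+\lambda(v-u,j-1)$. By Lemma 5.1 this is within $\delta\Lambda(v,j)$ of $\Lambda(v,j)$. The total variation distance between two Poisson processes is at most the $\ell^1$ distance between their intensities. So replacing the intensity by $\Lambda$ costs at most $\delta\sum\Lambda=o(1)$.

Third, condition on all the records, which are independent of the coefficients. Let $X_{v,w}$ be the coefficient sum at $(v,w)$, minus $A(v,w)$, divided by $\sqrt{V(v,w)}$. In the ideal experiment these variables are independent standard Gaussians. In the split experiment, by Lemma 5.1, they are independent Gaussians with variances in $[1-\delta,1+\delta]$ and with means $m_{v,w}$ satisfying

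$$\sum_wm_{v,w}^2\le\delta^2\sum_w\frac{A(v,w)^2}{V(v,w)}=\frac{\delta^2}{\eta^2}.$$

By (5.2), each query reveals $n+1$ linear functionals of $X$, up to known additive constants. They involve only open sites. Their coefficients have Gaussian decay in $w$, so almost surely they converge absolutely for all queries at once. Lemma B.1 applies with $\theta=(\delta/\eta)\sqrt{QP^n}$, and bounds the cost by $O(\theta nQ)=o(1)$.

*The ideal experiment.* Here $u$ is independent of the view. Fix the view and one of the at most $2P^{5n}$ pairs $(y_t,v)$ in the definition of Guess. Each of the first two conditions holds for at most $(2\rho+1)^n\le P^n$ values of $u$, and so does the third when $v=0$.

For the third condition with $v\ne0$, choose $i$ maximizing $|v_i|$, and fix $u_i$. If $\|y_t-u-sv\|\le\rho$, then $s$ lies in an interval of length $2\rho/|v_i|$. So every other coordinate of $u$ lies in an interval of length $4\rho$. This leaves at most $P^7(4\rho+1)^{n-1}\le P^{n+6}$ values of $u$.

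Guess therefore has probability at most

$$2P^{5n}\cdot3P^{n+6}\cdot P^{-7n}=6P^{6-n}=o(1).\qquad∎$$

## 9 Proof of main theorem

*Proof of Theorem 4.2.* First let $d=2n$, and consider an instance with good roads. The value $M(0)=e^{10^4h}$ exceeds the sum of the suprema of all other terms of $p_0$. So $p_0$ attains its maximum at a point $x^*$ with $\|x^*\|\le\rho$. Put

$$f_0(x)=-\ln\big(2p_0(x+x^*)\big),\qquad\mu_1=x^*,\qquad\mu_2=x^*+\mu.$$

Then (1.1) equals $-\ln p$. By Lemma 7.2, Assumptions 4.1 hold with all parameters at most $P^{O(1)}$. Lemma 7.1 gives the statement about spherical Gaussians.

Take any algorithm making fewer than $Q$ queries, and append its output as a final query. Let $\mathcal B$ be the closed ball of radius $\rho$ around $\mu$. For each value of the algorithm's random seed, Lemmas 8.1–8.3 give

$$\mathbb P(\text{the roads are good and the output lies in }\mathcal B)=o(1).$$

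Average over the seed. Since the roads are good with probability $1-o(1)$, there is a fixed good instance on which the output lies in $\mathcal B$ with probability $o(1)$. By Lemma 7.1, the target gives $\mathcal B$ mass at least $\frac12-o(1)$. The total variation distance is therefore at least $0.49$ for large $n$.

If $d>2n$, multiply $p_0$ by the $N(0,\sigma_0^2I)$ density in the remaining coordinates. The Hessian bound stays $P^{O(1)}$, and so does the log-Sobolev constant, by Fact A.4. Each query to the enlarged instance can be answered with one query to the original. Projecting the output cannot increase total variation distance, so the lower bound carries over. ∎

## 10 Conclusion

The guarantee of [GLR18] cannot be extended from strongly log-concave shapes to smooth log-Sobolev shapes, by tempering or by any other algorithm. Their proof uses isoperimetry of $e^{-\beta f_0}$ at every inverse temperature $\beta$ on the ladder, which strong convexity supplies automatically. Isoperimetry at $\beta=1$ is no substitute, even for two equally weighted components that are nearly Gaussian in total variation.

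We have not optimized the exponent $C$, and the parameters above give a value of a few hundred. The case $KC_{LS}=O(1)$ remains open. Our ground must be much wider than the shift, so that case appears to need a different construction.

## A Background on functional inequalities

Test functions are smooth and bounded, with bounded gradient. A probability measure satisfies a *Poincaré inequality* with constant $C$ if $\operatorname{Var}(g)\le C\,\mathbb E\|\nabla g\|^2$ for all test functions. It satisfies a *log-Sobolev inequality* with constant $C$ if

$$\operatorname{Ent}(g^2):=\mathbb E[g^2\ln g^2]-\mathbb Eg^2\ln\mathbb Eg^2\le C\,\mathbb E\|\nabla g\|^2.$$

We use the following standard facts; see [BGL14, Chapters 4 and 5].

**Fact A.1 (Brascamp–Lieb, Bakry–Émery).** A density that is $e^{-\|x\|^2/2\sigma^2}$ times a log-concave function satisfies a Poincaré inequality with constant $\sigma^2$ and a log-Sobolev inequality with constant $2\sigma^2$.

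**Fact A.2 (Bounded perturbation).** Multiplying a density by a function with values in $[1/c,c]$ and renormalizing increases its Poincaré constant by at most a factor $c^2$.

**Fact A.3 (Rothaus).** For every probability measure, $\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\mathbb Eg)^2)+2\operatorname{Var}(g)$.

**Fact A.4 (Tensorization).** A product measure satisfies a log-Sobolev inequality with the largest of the constants of its factors.

## B Calculations on Gaussians

*Proof of Lemma 5.1.* Working on each line parallel to $\mathbf e$, we may assume that $g(t)=e^{-t^2/2s^2}$ on $\mathbb R$ and $\mathbf e=1$. Let $\Gamma_t$ be the segment from $t/s^2-i$ to $t/s^2+i$, and put $r=e^{t/s^2}$. Define

$$g^\flat(t)=\frac{s}{i\sqrt{2\pi}}\int_{\Gamma_t}\frac{e^{s^2\zeta^2/2-t\zeta}}{1+e^\zeta}\,d\zeta=g(t)\int_{-1}^1\frac{s}{\sqrt{2\pi}}\,\frac{e^{-s^2\phi^2/2}}{1+re^{i\phi}}\,d\phi.$$

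This is real by symmetry. Since $\cos\phi\ge1/2$ on $[-1,1]$,

$$\frac1{2(1+r)}\le\operatorname{Re}\frac1{1+re^{i\phi}}\le\frac2{1+r}.$$

The Gaussian weight has mass at least $0.95$ on $[-1,1]$, and $g(t+1)/g(t)=e^{-1/2s^2}/r$. Together these give the first claim.

For the second claim, note that

$$g^\flat(t-1)=\frac{s}{i\sqrt{2\pi}}\int_{\Gamma_{t-1}}e^{s^2\zeta^2/2-t\zeta}\,\frac{e^\zeta}{1+e^\zeta}\,d\zeta.$$

The integrand has no pole in $|\operatorname{Im}\zeta|\le1$, so we may move the contour to $\Gamma_t$. This adds two horizontal segments of length $1/s^2$. On them $|e^\zeta/(1+e^\zeta)|\le1$, and the exponential factor has modulus at most $g(t)e^{1/2s^2-s^2/2}$.

The two integrals over $\Gamma_t$ sum to $g(t)\,\mathbb P(|\xi|\le s)$, where $\xi$ is a standard Gaussian. The relative error is therefore at most

$$\frac{2}{s\sqrt{2\pi}}\left(1+e^{1/2s^2}\right)e^{-s^2/2}\le e^{-s^2/2}.\qquad∎$$

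The next proof freezes the adaptively chosen measurements, a standard device in information-based complexity [TWW88].

**Lemma B.1 (Adaptive Gaussian measurements).** *Let $(X_i)$ be a countable family of independent Gaussians. Under $\mathbb P_0$ they are standard. Under $\mathbb P_1$ they have means $m_i$ and variances in $[1-\theta,1+\theta]$, where $\theta\le1/2$. A deterministic procedure adaptively observes $k$ linear functionals of $X$ with square-summable coefficients. Suppose that on every run, the indices involved satisfy $\sum m_i^2\le\theta^2$. Then the two laws of the observations are within $O(\theta k)$ in total variation.*

*Proof.* By Gram–Schmidt, we may assume that the functionals on every run are orthonormal. A redundant functional is replaced by a fresh coordinate that is standard under both laws.

For $o\in\mathbb R^k$, let $L_o$ be the matrix of the functionals chosen when the observations are $o$. Each row depends only on earlier observations. By the chain rule for conditional densities, the density of the observations at $o$ equals the density at $o$ of the Gaussian vector $L_oX$, with $L_o$ held fixed.

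Under $\mathbb P_0$ this vector is $N(0,I_k)$. Under $\mathbb P_1$ its mean has norm at most $\theta$, and its covariance is within $\theta$ of $I_k$ in operator norm. So the likelihood ratio $\mathcal L$ satisfies $|\ln\mathcal L(o)|=O(\theta(k+\|o\|^2))$. The total variation distance is

$$\mathbb E_0(1-\mathcal L)_+\le\mathbb E_0|\ln\mathcal L|=O(\theta k).\qquad∎$$
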